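# Ties Between Independent Samples on Countable Alphabets: A Pólya Theorem for Occupation Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $L$ independent samples grow side by side from one distribution on a countably infinite alphabet. They *tie* at size $n$ if, for each $r\le m$, they contain the same number of letters seen exactly $r$ times. This paper gives a necessary and sufficient condition for infinitely many ties, valid for every distribution. The condition is the divergence of a series of capacities computed from the entropic moments, and it always holds when $(L-1)m\le2$. It reduces to an explicit series when $L\ge4$, or when the moments satisfy a one-sided regularity condition. An example shows that the reduction can fail for two samples without that condition. As an application, three samples always give the same value of Turing's formula infinitely often, while $L\ge4$ samples do so if and only if $\sum_n n^{-1}(1+\tau_n)^{-(L-3)/2}=\infty$, where $\tau_n$ is the tail index.

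**Keywords:** entropic moments, occupation numbers, recurrence, Wiener's test, Turing's formula.

**Mathematics Subject Classification:** 60F20, 60J45, 62G32.

## 1. INTRODUCTION

Limit theorems locate a statistic to within a small fraction of its standard deviation. For an integer-valued statistic they leave open the question that Pólya [13] answered for random walks: is an exact value taken infinitely often? A familiar form of his dichotomy is that three independent simple random walks on the integers meet simultaneously infinitely often, and four do not. This article asks the corresponding question about the counts from which Turing's formula is built.

Let $\mathbf p=\{p_k;k\ge1\}$, with every $p_k>0$, be a distribution on a countable alphabet, and let $X_1,X_2,\dots$ be iid under $\mathbf p$. Write $Y_k(n)$ for the frequency of the $k$th letter among the first $n$ observations. For a fixed $m\ge1$, put

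$$N_r(n)=\sum_k 1[Y_k(n)=r],\qquad Z_n=(N_1(n),\dots,N_m(n)).$$

Turing's formula [5] is $N_1(n)/n$. The sizes of these counts are governed by the normalized entropic moments

$$\tau_{r,n}=n^r\sum_k p_k^r(1-p_k)^n,\qquad \tau_n=\tau_{1,n}.$$

Now take $L\ge2$ independent samples, and let

$$A_n=\{Z_n^{(1)}=\dots=Z_n^{(L)}\}$$

be the event of a tie at size $n$. By the Hewitt–Savage law, infinitely many $A_n$ occur with probability one or zero. The pair $(L,m)$ is called *recurrent* for $\mathbf p$ in the first case and *transient* in the second.

Zhang [14] classified distributions by the tail index $\tau_n$, and named those with $\limsup\tau_n=\infty$ the Turing–Good family. With a view to subdividing this family, Molchanov, Zhang and Zheng [12] found the order of $\tau_{r,n}$ for smooth tails. The distribution theory of the counts goes back to Karlin [9]. It includes multivariate normal approximation [1], a local limit theorem for the number of observed letters [6], and, under regularity assumptions, functional limit theorems [3] and laws of the iterated logarithm [7]. None of these results decides recurrence, and the question does not appear to have been studied. Summing $\mathrm P(A_n)$ does not answer it, because ties come in clusters. For $p_k\propto e^{-\sqrt k}$ that sum diverges for all $(L,m)$, yet two samples tie infinitely often only when $m\le4$.

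The aim of this paper is to decide recurrence for every $\mathbf p$, $L$ and $m$. Theorem 1 does so by a capacity test. Theorem 2 gives an explicit series whose divergence is always sufficient, and is also necessary if $L\ge4$ or if $\tau_{m+1,n}=O(1+\tau_{m,n})$. When $1+\tau_{r,n}\asymp1+\tau_n$ for $r\le m+1$, and $d=(L-1)m\ge3$, the criterion is

$$\sum_n \frac1{n(1+\tau_n)^{d/2-1}}=\infty. \tag{1}$$

So the critical dimension is at least Pólya's value $2$, and the tail of $\mathbf p$ determines how much larger it is.

Several classical ideas are used. The test has the form of Wiener's test for random walks [8], and (1) resembles the test of Dvoretzky and Erdős [4]. The comparison of hitting probabilities with capacities for Markov chains is due to Benjamini, Pemantle and Peres [2], and the second moment argument is that of Kochen and Stone [11]. The process $Z_n$ is in general not Markov. The main step here is to read it backwards from a tie, using the deletion rule of Kingman's partition structures [10], and to show that it then behaves like a walk with independent steps.

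Section 2 contains the main results, and Section 3 evaluates them for the classes of tails considered in [12]. Section 4 treats Turing's formula. The longer proofs are in Section 5.

## 2. ASYMPTOTIC ANALYSIS OF TIES

### 2.1. Notation and Conditions

Put $a=(L-1)/2$ and $d=(L-1)m$. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $\mathbf p$, $L$ and $m$. For integers $1\le s\le n$ define

$$K(s,n)=K(n,s)=\prod_{r=1}^m\left(\frac{1+\tau_{r,s}}{1+\sum_{u=s+1}^{n}(\tau_{r,u}+\tau_{r+1,u})/u}\right)^{a}.$$

Let $\Delta_j=\{2^j,\dots,2^{j+1}-1\}$, and let

$$\operatorname{cap}_j=\Big(\min_\mu\sum_{s,n\in\Delta_j}K(s,n)\mu(s)\mu(n)\Big)^{-1},$$

where $\mu$ runs over the probability vectors on $\Delta_j$. The double sum is called the energy of $\mu$. Also let

$$I_n=\int_0^1\prod_{r=1}^m\Big(x+\frac1{1+\tau_{r,n}}\Big)^{-a}dx.$$

The following condition is assumed only where it is mentioned.

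**(A)** $\tau_{m+1,n}\le C(1+\tau_{m,n})$ for all $n$.

The proofs use, for real $t\ge1$,

$$S_r(t)=\sum_k(tp_k)^re^{-tp_k},\qquad \sigma_r(t)=1+S_r(t),\qquad V_n=\prod_{r=1}^m\sigma_r(n).$$

For $s\le n\le2s$, with $x=(n-s)/s$ and $y_k=sp_k$, they also use

$$T_r=\sum_k y_k^{r-1}e^{-y_k}(1-e^{-xy_k}),\qquad D(s,n)=\prod_{r=1}^m(1+T_r+T_{r+1}).$$

Finally, $\mathbf e_1,\dots,\mathbf e_m$ are the unit vectors of $\mathbb Z^m$, and $\mathbf e_i=0$ for every other integer $i$. Thus $Z_n=\sum_k\mathbf e_{Y_k(n)}$.

### 2.2. Main Results

**Lemma 1.** *The following hold for $1\le r\le m+1$.*

(a) *$1+\tau_{r,n}\asymp\sigma_r(n)\asymp\sigma_r(t)$ when $|t-n|\le1$, and $\sigma_r(t)=o(t)$.*

(b) *$\sigma_r(u)\le2^r\sigma_r(t)$ for $t\le u\le2t$, and $tS_r'(t)=rS_r(t)-S_{r+1}(t)$.*

(c) *For $s\le n\le2s$, $1+\sum_{u=s+1}^n\sigma_r(u)/u\asymp1+T_r$ and $K(s,n)\asymp(V_s/D(s,n))^a$.*

(d) *For $s\le n$, the joint law of $(Y_k(s),Y_k(n))_{k\ge2}$ is at most $C$ times the law obtained when the $Y_k$ are independent Poisson processes with rates $p_k$.*

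(e) *$\|N_r(n)-S_r(n)/r!\|_8\le C\sigma_r(n)^{1/2}$.*

*Proof.* For $n\ge4$, letters with $p_k\le n^{-1/2}$ satisfy $(1-p_k)^n\asymp e^{-np_k}$. The other letters, at most $\sqrt n$ in number, contribute $O(1)$ to both $\tau_{r,n}$ and $S_r(n)$. The rest of (a), and (b), follow term by term, with dominated convergence for $S_r(t)/t\to0$.

The integral $\int_s^nS_r(u)\,du/u$ lies between $T_r$ and $2^{r-1}T_r$, and $\sum_{u=s+1}^n1/u\le1$. With (a), this gives (c).

For a sample of size $N\ge1$, the probability of prescribed counts $(i_k)_{k\ge2}$ is the corresponding Poisson probability multiplied by

$$\frac{\mathrm P(\mathrm{Poisson}(Np_1)=N-\sum_{k\ge2}i_k)}{\mathrm P(\mathrm{Poisson}(N)=N)}\le Cp_1^{-1/2}.$$

Applying this to the first $s$ and the next $n-s$ observations gives (d). Part (e) follows from (d) and Rosenthal's inequality for independent indicators, since the first letter changes $N_r$ by at most one. □

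The next lemma records two standard concentration bounds.

**Lemma 2.** (a) *Let $\xi_k$ be independent random vectors in $\mathbb Z^q$, almost surely only finitely many nonzero, with $\mathrm P(\xi_k=0)\ge c_0>0$. Put $M(v)=\sum_k\mathrm P(\xi_k=v)$. If $v_1,\dots,v_q$ generate $\mathbb Z^q$, then*

$$\sup_z\mathrm P\Big(\sum_k\xi_k=z\Big)\le C(c_0,q)\prod_{i=1}^q(1+M(v_i))^{-1/2}.$$

(b) *Let $W\in\mathbb Z^m$ satisfy $\mathrm E(W_r-w_r)^2\le b_r$ for some real $w_r$ and $b_r\ge1$. Then $L$ independent copies of $W$ coincide with probability at least $c\prod_rb_r^{-a}$.*

*Proof.* (a) We have

$$|\mathrm Ee^{i\theta\cdot\xi_k}|^2\le1-2c_0\sum_l\mathrm P(\xi_k=v_l)(1-\cos\theta\cdot v_l).$$

Hence the characteristic function of the sum has modulus at most $\exp\{-c_0\sum_lM(v_l)(1-\cos\theta\cdot v_l)\}$. The map $\theta\mapsto(\theta\cdot v_l)_l$ preserves Haar measure on the torus, so Fourier inversion gives the bound.

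(b) By Chebyshev's inequality, some box with at most $C\prod_rb_r^{1/2}$ lattice points has probability at least $1/2$. Apply Hölder's inequality to $\sum_z\mathrm P(W=z)^L$ over this box. □

**Proposition 1.** *For every $\mathbf p$, $\sup_z\mathrm P(Z_n=z)\le CV_n^{-1/2}$ and $\mathrm P(A_n)\asymp V_n^{-a}$. Moreover,*

$$\mathrm P(A_s\cap A_n)\le C(V_sV_n)^{-a}\times\begin{cases}K(s,n),&s\le n\le2s,\\ 1,&n\ge2s.\end{cases}$$

**Proposition 2.** *For every $\mathbf p$, $\mathrm P\big(\bigcup_{n\in\Delta_j}A_n\big)\le C\operatorname{cap}_j$.*

These propositions are proved in Section 5. Together they give the general criterion.

**Theorem 1.** *For every $\mathbf p$, $L\ge2$ and $m\ge1$,*

$$\mathrm P\Big(\bigcup_{n\in\Delta_j}A_n\Big)\asymp\operatorname{cap}_j,$$

*and $(L,m)$ is recurrent if and only if $\sum_j\operatorname{cap}_j=\infty$.*

*Proof.* Proposition 2 gives the upper bound. With the Borel–Cantelli lemma, it also gives transience when the series converges.

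Let $\mu_j$ minimize the energy on $\Delta_j$, and put $W_j=\sum_{s\in\Delta_j}\mu_j(s)V_s^a1_{A_s}$. By Proposition 1,

$$\mathrm EW_j\ge c,\qquad \mathrm EW_j^2\le C/\operatorname{cap}_j,\qquad \mathrm EW_iW_j\le C\quad(|i-j|\ge2).$$

The first two bounds give $\mathrm P(W_j>0)\ge c\operatorname{cap}_j$.

If the series diverges, it diverges over the indices of one parity. Let $\Sigma_N$ be the sum of $\operatorname{cap}_j$ over such $j\le N$. The corresponding sum of $\operatorname{cap}_jW_j$ has mean at least $c\Sigma_N$ and second moment at most $C(\Sigma_N+\Sigma_N^2)$. By the Paley–Zygmund inequality, $\sum_j\operatorname{cap}_jW_j=\infty$ with positive probability. This requires infinitely many ties, and the zero–one law completes the proof. □

The next two propositions, also proved in Section 5, make the test explicit.

**Proposition 3.** *For every $\mathbf p$, $\operatorname{cap}_j\ge c/I_{2^j}$. Under (A), $\sigma_{r+1}\le C\sigma_r$ for all $r\le m$, and $\operatorname{cap}_j\asymp1/I_{2^j}$.*

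**Proposition 4.** *If $L\ge4$ and $\sum_j1/I_{2^j}<\infty$, then $(L,m)$ is transient.*

By Lemma 1(a,b), $I_n\le CI_s$ for $s\le n\le2s$. Hence $\sum_j1/I_{2^j}$ and $\sum_n1/(nI_n)$ converge together, and the following theorem results.

**Theorem 2.** *For every $\mathbf p$, the pair $(L,m)$ is recurrent if*

$$\sum_n\frac1{nI_n}=\infty. \tag{2}$$

*If $L\ge4$, or if (A) holds, then (2) is also necessary.*

**Corollary 1.**

(i) *If $d\le2$, then $(L,m)$ is recurrent for every $\mathbf p$.*

(ii) *If $L\ge4$, then for every $\mathbf p$ recurrence is equivalent to*

$$\sum_n\frac{\max_{r\le m}(1+\tau_{r,n})}{n\prod_{r\le m}(1+\tau_{r,n})^a}=\infty.$$

(iii) *If $L=2$, $m\ge3$ and (A) holds, then recurrence is equivalent to*

$$\sum_n\Big[n\log\Big(2+\frac{1+\tau_{2,n}}{1+\tau_{3,n}}\Big)\prod_{r=3}^m(1+\tau_{r,n})^{1/2}\Big]^{-1}=\infty.$$

(iv) *If $d\ge3$ and $1+\tau_{r,n}\asymp1+\tau_n$ for $r\le m+1$, then recurrence is equivalent to (1).*

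*Proof.* Write $\sigma_r=\sigma_r(n)$.

(i) Since $\sigma_r\le Cn$, we have $I_n\le C\log(n+1)$.

(ii) Here $a>1$. Integrate the factor with the largest $\sigma_r$ and bound the others by their values at $0$. This gives the upper bound in

$$I_n\asymp V_n^a/\max_{r\le m}\sigma_r. \tag{3}$$

The lower bound comes from the range $x\le1/\max_{r\le m}\sigma_r$.

(iii) By Proposition 3, $\sigma_{r+1}\le C\sigma_r$. The range $x\le1/\sigma_3$ therefore contributes an amount of order $\log(2+\sigma_2/\sigma_3)\prod_{r=3}^m\sigma_r^{1/2}$ to $I_n$. The remaining range contributes at most $C\prod_{r=3}^m\sigma_r^{1/2}$.

(iv) Condition (A) holds, and $I_n\asymp(1+\tau_n)^{d/2-1}$. □

## 3. CLASSES OF FUNCTIONS

Suppose that, for large $x$, the number of letters with $x\le-\log p_k<x+1$ is of order $H(x)$. Suppose also that $H$ is nondecreasing, and that $H(x+y)\le Ce^{\alpha y}H(x)$ for $y\ge0$ and some $\alpha<1$. Summing over unit intervals then gives $\sigma_r(n)\asymp H(\log n)$ for each fixed $r$, so Corollary 1(iv) applies. The four classes below have this property. The resulting orders of $\tau_n$ are those given by Theorem 1 of [12].

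### 3.1. Power Tails

If $p_k\propto k^{-\beta}$ with $\beta>1$, then $\tau_n\asymp n^{1/\beta}$. The series (1) converges for every $d\ge3$, so $(L,m)$ is recurrent exactly when $d\le2$.

### 3.2. Super-Power Tails

If $p_k\propto\exp(-\log^\beta k)$ with $\beta>1$, then $\tau_n\asymp(\log n)^{1/\beta-1}\exp\{(\log n)^{1/\beta}\}$. Again $(L,m)$ is recurrent exactly when $d\le2$.

### 3.3. Sub-Exponential Tails

If $p_k\propto\exp(-k^\rho)$ with $0<\rho<1$, then $\tau_n\asymp(\log n)^{1/\rho-1}$. The series (1) diverges when $(1/\rho-1)(d/2-1)\le1$. Thus $(L,m)$ is recurrent exactly when

$$(L-1)m\le\frac2{1-\rho}. \tag{4}$$

In particular, two samples agree infinitely often in their first $\lfloor2/(1-\rho)\rfloor$ occupation numbers, and only finitely often in any longer initial string.

### 3.4. Near-Exponential Tails

If $p_k\propto\exp(-k/\log^\beta k)$ for large $k$, with $\beta>0$, then $\tau_n\asymp(\log\log n)^\beta$. Every $(L,m)$ is recurrent, although $\mathrm P(A_n)\to0$.

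### 3.5. Marginal Cases

**Example 1.** Suppose that $\tau_n$ is bounded, as it is for a geometric distribution. Since $S_r(2t)\le C_rS_1(t)$, each $\sigma_r$ is bounded. Hence every $(L,m)$ is recurrent. Transience can therefore occur only in the Turing–Good family.

**Example 2.** This example has $L=2$ and $m=3$. It is recurrent although (2) fails, so (A) cannot simply be dropped from Theorem 2.

Fix a large $i_0$. For $i\ge i_0$, choose powers of two $R_i$ with

$$R_i\le R_{i+1}\le2R_i,\qquad R_i\asymp\{i\log i\,(\log\log i)^2\}^2.$$

Let $t_{i_0}$ be a large power of two, and put $t_{i+1}=16^{R_i}R_i^2t_i$. For each integer power of two $\lambda\in[16^{-R_i},R_i]$, let group $i$ contain

$$\big\lceil R_ie^\lambda\lambda^{-1/2}(1+\lambda)^{-1}\big\rceil$$

letters of probability $\lambda/t_i$. The group has at most $CR_i4^{R_i}$ letters and mass at most $CR_ie^{R_i}/t_i$. For large $t_{i_0}$ the total mass is less than one, and one further letter receives the remainder.

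First consider the series. For $t_i\le u\le16^{R_i}t_i$, the letters with $\lambda\asymp t_i/u$ give $\sigma_r(u)\ge cR_i(u/t_i)^{1/2}$ for $r\le3$. For $16^{R_i}t_i\le u\le t_{i+1}/2$, the letters of group $i+1$ with $\lambda=R_{i+1}$ give $\sigma_r(u)\ge ce^{R_i/3}$. Since $I_n\ge c\min_{r\le3}\sigma_r(n)^{1/2}$,

$$\sum_j1/I_{2^j}\le C\sum_iR_i^{-1/2}<\infty.$$

Next consider the capacity of the block $\Delta_j$ with $2^j=t_i$. Write $R=R_i$ and $u=t_i(1+h)$, where $1/R\le h\le1$. Later groups contribute $O(1)$ to $S_r(u)$, by the bound on their mass. Earlier groups also contribute $O(1)$, because their letters have $up_k\ge R_{i-1}^2$. Summation over $\lambda$ in group $i$ gives

$$\sigma_1(u)\asymp R,\qquad \sigma_r(u)\asymp Rh^{3/2-r}\quad(r=2,3,4).$$

For $1\le l\le\log_4R$, let $\mu_l$ be uniform on the integers $u$ with $4^{-l}\le h<2\cdot4^{-l}$. For points in two different such intervals, the displayed orders give $K\le CR^{1/4}$. For points $s,n$ in the same interval, put $\varepsilon=4^{-l}$ and $\delta=|n-s|/(\varepsilon t_i)$. Then

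$$K(s,n)\le C\min\{R^{3/2}\varepsilon^{-1},\ R^{1/2}\delta^{-1},\ \varepsilon^{-1/4}\delta^{-3/2}\}.$$

Split the range of $\delta$ at $\varepsilon/R$ and $1/(R\sqrt\varepsilon)$, noting that its mesh is at most $\varepsilon/R$. This shows that $\mu_l$ has energy at most $ClR^{1/2}$.

The mixture of the $\mu_l$ with weights proportional to $1/l$ therefore has energy at most $CR^{1/2}/\log\log R$. Consequently,

$$\sum_j\operatorname{cap}_j\ge c\sum_i\frac{\log\log R_i}{R_i^{1/2}}=\infty,$$

and Theorem 1 gives recurrence.

## 4. TIES OF TURING'S FORMULA

Samples of equal size give the same value of Turing's formula exactly when they tie with $m=1$. Parts (i) and (ii) of Corollary 1 settle this case without any regularity assumption.

**Corollary 2.** *Let $\mathbf p$ be any distribution with infinite support. Almost surely, three independent samples give the same value of Turing's formula at infinitely many common sample sizes. For $L\ge4$ samples, this happens with probability one or zero according as*

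$$\sum_n\frac1{n(1+\tau_n)^{(L-3)/2}}$$

*diverges or converges.*

The statement about three samples is borderline. For power tails, Theorem 1 and Proposition 3 show that a triple tie occurs in $\Delta_j$ with probability of order $1/j$.

Let $L^*(\mathbf p)\in\{3,4,\dots,\infty\}$ be the supremum of those $L$ for which $(L,1)$ is recurrent. Its level sets partition the Turing–Good family into sub-domains defined by the behavior of Turing's formula itself. Power and super-power tails have $L^*=3$, and near-exponential tails have $L^*=\infty$. By (4), the tail $\exp(-k^\rho)$ has

$$L^*=1+\Big\lfloor\frac2{1-\rho}\Big\rfloor,$$

so every one of these sub-domains is nonempty.

## 5. APPENDICES

### 5.1. Proof of Proposition 1

Put $Q(s,n)=\sup_{z,z'}\mathrm P(Z_s=z,Z_n=z')$. It will be shown that

$$Q(s,n)\le\begin{cases}C\{V_nD(s,n)\}^{-1/2},&s\le n\le2s,\\ C(V_sV_n)^{-1/2},&n\ge2s.\end{cases} \tag{5}$$

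This suffices. Indeed,

$$\mathrm P(A_s\cap A_n)=\sum_{z,z'}\mathrm P(Z_s=z,Z_n=z')^L\le Q(s,n)^{L-1},$$

and Lemma 1(c) converts (5) into the stated form. The case $s=n$ gives the upper bounds at a single time. The lower bound on $\mathrm P(A_n)$ follows from Lemmas 1(e) and 2(b).

The first letter contributes one of at most $(m+1)^2$ values to $(Z_s,Z_n)$. By Lemma 1(d), it is therefore enough to prove (5) for $\sum_{k\ge2}\xi_k$, where

$$\xi_k=(\mathbf e_{Y_k(s)},\mathbf e_{Y_k(n)})\in\mathbb Z^{2m}$$

and the $Y_k$ are independent Poisson processes. Restoring the term $k=1$ in $M(v)$ changes $1+M(v)$ by a factor of at most two, so $M$ is computed below over all letters.

A Poisson variable of any mean belongs to $\{0\}\cup(m,\infty)$ with probability at least $c$. Applying this to $Y_k(s)$ and to $Y_k(n)-Y_k(s)$ gives $\mathrm P(\xi_k=0)\ge c^2$. It remains to choose generators in Lemma 2(a).

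*The case $n\ge2s$.* Letters first seen after time $s$ give $M(0,\mathbf e_r)\ge cS_r(n)$ for $r\le m$. Among the $m+1$ possible second components, some $\mathbf w_r$ has $M(\mathbf e_r,\mathbf w_r)\ge cS_r(s)$. These $2m$ vectors generate $\mathbb Z^{2m}$, which proves (5).

*The case $s\le n\le2s$.* Take first the $m$ diagonal vectors $(\mathbf e_r,\mathbf e_r)$, for which $M\ge cS_r(n)$. If $s=n$, any completion to a basis proves (5). So suppose that $s<n$.

By the Cauchy–Schwarz inequality, $T_r$ is log-convex in $r$. Hence, for some $r_*\le m+1$,

$$T_1\ge\dots\ge T_{r_*}\le\dots\le T_{m+1},\qquad\text{and so}\qquad D(s,n)\asymp\prod_{r\le m+1,\ r\ne r_*}(1+T_r).$$

For each $r\ne r_*$ we choose a vector $v_r$ with $M(v_r)\ge cT_r$.

If $r<r_*$, take $v_r=(\mathbf e_{r-1},\mathbf e_r)$. Since $T_{r+1}\le T_r$, the letters with $y_k\le2$ carry at least half of $T_r$. For these letters $xy_ke^{-xy_k}\ge e^{-2}(1-e^{-xy_k})$. Therefore

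$$M(v_r)\ge\frac1{(r-1)!}\sum_ky_k^{r-1}e^{-y_k}\,xy_ke^{-xy_k}\ge cT_r.$$

If $r>r_*$, consider the letters with $Y_k(s)=r-1$. A Poisson variable of mean $\lambda$ belongs to $\{1\}\cup(m,\infty)$ with probability at least $c(1-e^{-\lambda})$. So one of $(\mathbf e_{r-1},\mathbf e_r)$ and $(\mathbf e_{r-1},0)$ has $M\ge cT_r$, and we call it $v_r$.

Identify $\mathbb Z^{2m}$ modulo the diagonal with $\mathbb Z^m$ by $(\mathbf u,\mathbf w)\mapsto\mathbf w-\mathbf u$. The $v_r$ with $r<r_*$ generate $\mathbf e_1,\dots,\mathbf e_{r_*-1}$ in turn. Those with $r>r_*$, taken downwards from $r=m+1$, generate $\mathbf e_m,\dots,\mathbf e_{r_*}$. The chosen vectors thus generate $\mathbb Z^{2m}$, and Lemma 2(a) gives (5). □

### 5.2. Proof of Proposition 2

Put $t=2^j$. It is enough to consider large $j$.

*Step 1. The backward steps.* For a single sample, let $J_n$ be the frequency of the letter $X_n$ among $X_1,\dots,X_n$. Put $\eta_n=J_n$ if $J_n\le m+1$, and $\eta_n=0$ otherwise. Then

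$$Z_{n-1}=Z_n-(\mathbf e_{\eta_n}-\mathbf e_{\eta_n-1}).$$

Let $\mathcal G_n$ be generated by all $N_r(u)$ with $r\ge1$ and $u\ge n$. The variable $\eta_n$ is $\mathcal G_{n-1}$-measurable. The generators of $\mathcal G_n$ are symmetric in $X_1,\dots,X_n$, so

$$\mathrm P(\eta_n=r\mid\mathcal G_n)=rN_r(n)/n,\qquad1\le r\le m+1. \tag{6}$$

Define a deterministic law $q_n$ on $\{0,\dots,m+1\}$ by

$$q_n(r)=\frac1n\Big(1+\frac{S_r(n)}{(r-1)!}\Big),\qquad1\le r\le m+1.$$

By Lemma 1(a), the remaining mass $q_n(0)$ is at least $1/2$ for large $n$. Let $\chi_n$ be the chi-square divergence of the conditional law of $\eta_n$ from $q_n$. By the Cauchy–Schwarz inequality, the term $r=0$ of $\chi_n$ is at most the sum of the other terms. Hence

$$\chi_n\le\frac Cn\sum_{r=1}^{m+1}\frac{(rN_r(n)-nq_n(r))^2}{\sigma_r(n)},$$

and Lemma 1(e) gives $\|\chi_n\|_4\le C/n$. Put

$$B=t\sum_{n\in\Delta_j}\chi_n^2,\qquad B^*=\max_{n\in\Delta_j}\mathrm E(B\mid\mathcal G_n).$$

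Then $\|B\|_2\le C$, and Doob's inequality gives $\|B^*\|_2\le C$.

Write $B_i$ and $B_i^*$ for these variables in the $i$th sample. From now on $\mathcal G_n$ denotes the joint field of all $L$ samples. By independence, this does not change the conditional laws above.

*Step 2. The reference walk.* Under a law $\mathrm Q$, let all the $\eta_u^{(i)}$ be independent, with laws $q_u$. Let $f(s,n)$ be the probability that the resulting backward walks, started from a tie at $n$, tie at $s\le n$. The $r$th coordinate of one walk's displacement has variance at most $\sum_{u=s+1}^n(q_u(r)+q_u(r+1))$. Lemmas 1(c) and 2(b) therefore give

$$f(s,n)\ge cK(s,n)V_s^{-a},\qquad s\le n\text{ in }\Delta_j. \tag{7}$$

For $b\in\{1,2,4,\dots,t\}$, cut $\Delta_j$ into $b$ intervals of equal length. Consider one such interval, with left endpoint $\alpha$. For $s$ in it, let $w_b(s)$ be the $\mathrm Q$-probability that walks started from a tie at $s$ have no tie at $\alpha,\dots,s-1$. Decomposing by the smallest tie time gives, for each $n$ in the interval,

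$$\sum_{s=\alpha}^nw_b(s)f(s,n)=1. \tag{8}$$

This identity has two consequences.

First, start the walks from a tie at $n$, and let $U=\sum_{s=\alpha}^nw_b(s)1[\text{tie at }s]$. By (8) and the Markov property, $\mathrm E_{\mathrm Q}U=1$ and $\mathrm E_{\mathrm Q}U^2\le2$. The Paley–Zygmund inequality yields

$$\mathrm Q(U\ge1/2)\ge1/8. \tag{9}$$

Second, let $\mu(s)=w_b(s)V_s^{-a}$ on the interval, with total mass $|\mu|$. By (7) and (8), its energy is at most $C|\mu|$. By the definition of capacity, its energy is at least $|\mu|^2/\operatorname{cap}_j$. So $|\mu|\le C\operatorname{cap}_j$, and summing over the $b$ intervals gives

$$\sum_{s\in\Delta_j}w_b(s)V_s^{-a}\le Cb\operatorname{cap}_j. \tag{10}$$

*Step 3. Comparison at the last tie.* Let $\nu$ be the largest tie time in $\Delta_j$, if there is one. Then $\{\nu=n\}\in\mathcal G_n$. Put $\kappa=(128L)^2$. On $\{\nu=n\}$, let $b$ be the least element of $\{1,2,4,\dots,t\}$ such that

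$$b\ge\min\{t,\ \kappa\max_i\mathrm E(B_i\mid\mathcal G_n)\}.$$

This choice is $\mathcal G_n$-measurable, and

$$b\le\widehat B:=1+2\kappa\sum_iB_i^*.$$

Let $\alpha$ be the left endpoint of the interval of length $t/b$ that contains $n$. We compare the conditional law of $(\eta_u^{(i)}:\alpha<u\le n,\ i\le L)$, given $\mathcal G_n$, with $\mathrm Q$.

If $b=t$, there are no such steps. Otherwise use the chain rule, convexity, and the fact that Kullback–Leibler divergence is at most chi-square divergence. The Kullback–Leibler divergence from $\mathrm Q$ is then at most

$$\sum_i\mathrm E\Big(\sum_{u=\alpha+1}^n\chi_u^{(i)}\Bigm|\mathcal G_n\Big)\le\sum_i\Big(\frac{\mathrm E(B_i\mid\mathcal G_n)}b\Big)^{1/2}\le\frac1{128}.$$

The first inequality here is Cauchy–Schwarz. By Pinsker's inequality, the total variation distance is at most $1/16$.

Put $U_b=\sum_{s\in\Delta_j}w_b(s)1_{A_s}$. It follows from (9) that $\mathrm E(U_b\mid\mathcal G_n)\ge1/32$ on $\{\nu=n\}$, for the chosen $b$. Summing over $n$ and over the possible values of $b$,

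$$\frac1{32}\,\mathrm P\Big(\bigcup_{n\in\Delta_j}A_n\Big)\le\sum_b\mathrm E\big(U_b1[\widehat B\ge b]\big)\le\sum_bb^{-2}\,\mathrm E(\widehat B^2U_b). \tag{11}$$

The variable $B_i^*$ depends on the $i$th sample only. Given that sample, a tie at $s$ requires each of the other $L-1$ samples to take a prescribed value. By Proposition 1, this has probability at most $CV_s^{-a}$. Therefore

$$\mathrm E(\widehat B^21_{A_s})\le CV_s^{-a}.$$

By (10), the right side of (11) is at most $C\sum_bb^{-1}\operatorname{cap}_j\le2C\operatorname{cap}_j$. □

### 5.3. Proof of Proposition 3

Put $t=2^j$ and $g(x)=\prod_{r\le m}(x+1/\sigma_r(t))^{-a}$, so that $I_t\asymp\int_0^1g$. For $0\le x\le1$ and $y>0$,

$$(1+y)(1-e^{-xy})\ge\frac{(1+y)xy}{1+xy}\ge xy.$$

Hence $T_r+T_{r+1}\ge xS_r(s)$. By Lemma 1(b,c),

$$K(s,n)\le Cg(|n-s|/t),\qquad s,n\in\Delta_j.$$

Since $\sigma_r(t)\le Ct$, we have $g(x)\le Cg(x+1/t)$. The uniform distribution on $\Delta_j$ therefore has energy at most

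$$\frac Ct\sum_{i=0}^{t-1}g(i/t)\le C\int_0^1g.$$

This proves $\operatorname{cap}_j\ge c/I_t$.

Now assume (A). The sequence $\sigma_r$ is log-convex in $r$, so

$$\sigma_{r+1}/\sigma_r\le\sigma_{m+1}/\sigma_m\le C\qquad(r\le m).$$

By Lemma 1(b), $u\sigma_r'(u)\ge-C\sigma_r(u)$. Thus $\sigma_r(u)\asymp\sigma_r(t)$ on $[t,2t]$ for $r\le m$. Also $T_r\le xS_r(s)$ for every $r$, and it follows that $K(s,n)\ge cg(|n-s|/t)$.

Let $\mu$ be any probability vector on $\Delta_j$, and let $0<\delta\le1$. The block is covered by at most $2/\delta$ intervals of length $\delta t$. By the Cauchy–Schwarz inequality, $(\mu\times\mu)\{|n-s|\le\delta t\}\ge\delta/2$. Since $g$ decreases,

$$\sum_{s,n}g(|n-s|/t)\mu(s)\mu(n)\ge g(1)+\frac12\int_0^1\delta\,|g'(\delta)|\,d\delta\ge\frac12\int_0^1g.$$

Hence $\operatorname{cap}_j\le C/I_t$. □

### 5.4. Proof of Proposition 4

Call $n$ *active* if $\eta_n^{(i)}\ne0$ for some $i$. New letters keep appearing, so almost surely there are infinitely many active times. The vectors $Z_n^{(i)}$ change only at active times. It is thus enough to show that only finitely many active times are tie times.

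Condition on the sample in which $\eta_n\ne0$. By (6), Lemma 1(e) and Proposition 1,

$$\mathrm P(A_n,\ n\text{ active})\le\frac C{nV_n^a}\sum_{r=1}^{m+1}\sigma_r(n).$$

With $t=2^j$, the sum of these bounds over $\Delta_j$ is at most

$$C\sum_{r=1}^{m+1}\int_t^{2t}\sigma_r(u)\prod_{i=1}^m\sigma_i(u)^{-a}\,\frac{du}u. \tag{12}$$

Here $a>1$, and $\sigma_i(u)\ge c\sigma_i(2t)$ on $[t,2t]$. The term with index $r\le m$ is therefore at most $C\sigma_r(2t)V_{2t}^{-a}$.

For $r=m+1$, Lemma 1(b) gives $\sigma_{m+1}\le m\sigma_m-u\sigma_m'$. Consequently,

$$\int_t^{2t}\frac{\sigma_{m+1}}{\sigma_m^a}\,\frac{du}u\le m\int_t^{2t}\sigma_m^{1-a}\,\frac{du}u+\frac{\sigma_m(2t)^{1-a}}{a-1}\le C\sigma_m(2t)^{1-a}.$$

This term of (12) is thus at most $C\sigma_m(2t)V_{2t}^{-a}$.

By the estimate (3), the whole of (12) is at most $C/I_{2t}$. These bounds are summable over $j$, and the Borel–Cantelli lemma completes the proof. □
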